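# A Midpoint Proof of Last-Iterate Convergence of the Augmented Lagrangian Method for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the inexact augmented Lagrangian (AL) method for discounted constrained Markov decision processes (CMDPs). Lu, Lin, Chen and Vaswani (2026) proved that, with any fixed penalty and subproblem errors $O(1/t^2)$, the final policy is $\varepsilon$-optimal after $O(1/\varepsilon^2)$ iterations. We give a short, elementary proof of this theorem. It compares each iterate with an optimal policy and with the midpoint between itself and the next iterate, and then sums the resulting inequalities. It needs no dual function, no smoothness theorem and no nonlinear recursion. One further comparison improves the iteration count to $\tilde O(1/\varepsilon)$, which is tight for this method up to the logarithm. For tabular and log-linear policies, we recover the known bound of $O(1/\varepsilon^6)$ gradient evaluations and reduce it to $\tilde O(1/\varepsilon^3)$.

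## 1 Introduction

Constrained Markov decision processes (Altman, 1999) model agents that must earn reward while respecting safety or resource requirements. Standard primal-dual guarantees concern a mixture of all the policies visited during training (Ding et al., 2020). They say little about the final policy, which is usually the one deployed.

Lu et al. (2026) obtain a guarantee for the final policy using the inexact AL method. Their main theorem applies to any subproblem solver, and their tabular and log-linear results are corollaries of it. Its proof follows Liu et al. (2019): it treats the method as inexact gradient ascent on a smooth dual function and solves a perturbed quadratic recursion for the dual gap. Our aim is *to derive the same guarantee, for the same algorithm and parameters, directly from the inequality that defines the subproblem oracle*.

**Contribution 1**: In Section 3, we prove the main theorem of Lu et al. (their Theorem 1), with explicit constants. The only outside facts used are convexity of the set of occupancy measures and linear programming (LP) duality.

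**Contribution 2**: Also in Section 3, we extend the argument to improve the last-iterate error from $O(1/\sqrt T)$ to $O(\sqrt{\log T}/T)$. A one-state example shows that an error of order $1/T$ can occur.

**Contribution 3**: In Sections 4 and 5, we derive the tabular and log-linear guarantees from a single lemma about the inner solver.

The proof of the main theorem does not depend on Contributions 2 and 3.

## 2 Problem Formulation & Background

Fix a CMDP with finitely many states, $A$ actions, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. The reward $r$ and constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds are $b_1,\dots,b_m\ge0$. For a stationary stochastic policy $\pi$ and a reward $w$, let $V_w^\pi$ be the expected discounted return from $\rho$ and $Q^\pi_w$ the state-action value function. Define $g(\pi)\in\mathbb R^m$ by $g_i(\pi):=V^\pi_{c_i}-b_i$. Inequalities, minima and maxima of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

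**Problem 1.** $\ \max_\pi V_r^\pi\ $ subject to $\ g(\pi)\ge0$.

We assume that Problem 1 is feasible and denote its value by $V^*$. A policy is an *$\varepsilon$-approximate solution* if $V_r^\pi\ge V^*-\varepsilon$ and $g_i(\pi)\ge-\varepsilon$ for every $i$.

The occupancy measures $\mu^\pi(s,a):=\sum_{\tau\ge0}\gamma^\tau\Pr^\pi[s_\tau=s,a_\tau=a]$ of stationary policies form a convex polytope, and $V_w^\pi=\langle\mu^\pi,w\rangle$ (Altman, 1999). Problem 1 is therefore a feasible, bounded LP. It has an optimal policy $\pi^*$, and LP duality provides $\lambda^*\ge0$ such that

$$V_r^\pi+\langle\lambda^*,g(\pi)\rangle\le V^*\qquad\text{for all }\pi.\tag{1}$$

Strict feasibility is not needed. If some policy satisfies all constraints with margin $\zeta>0$, substituting it into (1) gives $\|\lambda^*\|\le1/((1-\gamma)\zeta)$.

## 3 Analyzing the Augmented Lagrangian Framework

For a penalty $\beta>0$, the augmented Lagrangian is

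$$\mathcal L^\beta(\pi,\lambda):=V_r^\pi-\frac\beta2\left\|\min\{g(\pi)-\lambda/\beta,\,0\}\right\|^2+\frac{\|\lambda\|^2}{2\beta}.\tag{2}$$

**Algorithm 1** (Lu et al., 2026). Set $\lambda_1=0$. For $t=1,2,\dots$, obtain from an oracle a policy $\pi_{t+1}$ with

$$\mathcal L^\beta(\pi_{t+1},\lambda_t)\ge\max_\pi\mathcal L^\beta(\pi,\lambda_t)-\epsilon_t,\tag{3}$$

and update

$$\lambda_{t+1}=\lambda_t-\frac\beta2u_t,\qquad u_t:=\min\{g(\pi_{t+1}),\,\lambda_t/\beta\}.\tag{4}$$

The output after $T$ iterations is $\pi_{T+1}$.

Lu et al. write the residual $u_t$ as $g-\max\{g-\lambda_t/\beta,0\}$, which is the same vector. As in their theorem, the iterates are defined for all $t\ge1$.

**Theorem 1.** *Let $\beta,\sigma>0$, suppose that $\epsilon_t\le\sigma/t^2$, and set $R:=\sqrt{\|\lambda^*\|^2+2\beta\sigma}$. For every $T\ge1$ and every constraint $i$,*

$$V^*-V_r^{\pi_{T+1}}\le\frac{8R^2}{\beta\sqrt T},\qquad b_i-V_{c_i}^{\pi_{T+1}}\le\frac{4R}{\beta\sqrt T}.$$

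*In particular, Algorithm 1 returns an $\varepsilon$-approximate solution after $T=O(1/\varepsilon^2)$ iterations.*

*Proof.* Increasing a tolerance preserves (3), so we take $\epsilon_t=\sigma/t^2$. Then $\sum_t\epsilon_t\le2\sigma$. Define

$$\mathcal C:=\{(V_r^\pi-V^*,\,u):\ \pi\text{ a policy},\ u\le g(\pi)\},\qquad F_t(v,u):=v+\langle\lambda_t,u\rangle-\frac\beta2\|u\|^2.$$

The set $\mathcal C$ is convex because the set of occupancy measures is. It contains the origin, by taking $\pi=\pi^*$. By (1) and $\lambda^*\ge0$, its points satisfy $v\le-\langle\lambda^*,u\rangle$.

Completing the square gives $F_t(v,u)=v-\frac\beta2\|u-\lambda_t/\beta\|^2+\|\lambda_t\|^2/(2\beta)$. For fixed $\pi$, the maximum over $u\le g(\pi)$ is thus attained at $\min\{g(\pi),\lambda_t/\beta\}$ and equals $\mathcal L^\beta(\pi,\lambda_t)-V^*$. With $v_t:=V_r^{\pi_{t+1}}-V^*$ and $x_t:=(v_t,u_t)\in\mathcal C$, the oracle condition (3) reads

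$$f_t:=F_t(x_t)\ \ge\ F_t(x)-\epsilon_t\qquad\text{for all }x\in\mathcal C.\tag{5}$$

**Step 1: compare with the origin.** Taking $x=0$ in (5) shows that $\delta_t:=f_t+\epsilon_t\ge0$. From $v_t\le-\langle\lambda^*,u_t\rangle$ and (4),

$$\beta f_t\le\beta\langle\lambda_t-\lambda^*,u_t\rangle-\frac{\beta^2}4\|u_t\|^2=\|\lambda_t-\lambda^*\|^2-\|\lambda_{t+1}-\lambda^*\|^2.$$

Adding $\beta\epsilon_t$ and summing gives, for every $T\ge0$,

$$\|\lambda_{T+1}-\lambda^*\|^2+\beta\sum_{t=1}^T\delta_t\le R^2.\tag{6}$$

In particular, $\|\lambda_t\|\le2R$ for all $t$.

**Step 2: compare with the midpoint.** By (4), $F_t(x_{t+1})=f_{t+1}+\frac\beta2\langle u_t,u_{t+1}\rangle$. Hence

$$F_t\!\left(\frac{x_t+x_{t+1}}2\right)=\frac{f_t+F_t(x_{t+1})}2+\frac\beta8\|u_t-u_{t+1}\|^2=\frac{f_t+f_{t+1}}2+\frac\beta8\left(\|u_t\|^2+\|u_{t+1}\|^2\right).$$

The midpoint lies in $\mathcal C$, so by (5) this quantity is at most $f_t+\epsilon_t$. Since $\epsilon_{t+1}\le\epsilon_t$, we get

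$$\frac\beta4\left(\|u_t\|^2+\|u_{t+1}\|^2\right)\le f_t-f_{t+1}+2\epsilon_t\le\delta_t-\delta_{t+1}+\frac{2\sigma}{t^2}.\tag{7}$$

**Step 3: sum.** Drop $\|u_{t+1}\|^2$ from (7), multiply by $t^2$, and sum by parts:

$$\frac\beta4\sum_{t=1}^Tt^2\|u_t\|^2\le\sum_{t=1}^T(2t-1)\delta_t-T^2\delta_{T+1}+2\sigma T\le\frac{3R^2T}\beta.\tag{8}$$

The last inequality uses $\delta_t\ge0$, (6) and $2\sigma\le R^2/\beta$. Keeping only the term $t=T$ on the left gives $\|u_T\|\le\sqrt{12}\,R/(\beta\sqrt T)$. Finally, $g(\pi_{T+1})\ge u_T$ and $\delta_T\ge0$ give, respectively,

$$b_i-V_{c_i}^{\pi_{T+1}}\le\|u_T\|,\qquad V^*-V_r^{\pi_{T+1}}\le\langle\lambda_T,u_T\rangle+\epsilon_T\le2R\|u_T\|+\frac{R^2}{2\beta T^2}.\tag{9}$$

Both claims follow, since $\sqrt{12}\le4$ and $2\sqrt{12}+\frac12\le8$. ∎

**Comparison to prior work:** The closest proofs are those of Lu et al. (2026) and of Liu et al. (2019), who use dual step $\beta$ and a different stopping rule. After reducing to a convex program, Lu et al. proceed as follows.

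1. They introduce the augmented dual function and cite a theorem on its smoothness.
2. They bound the error in its gradient through the optimality conditions of exact subproblem solutions.
3. They prove an inexact ascent lemma and use it to bound the multipliers.
4. They derive a perturbed quadratic recursion for the dual gap.
5. They solve this recursion by two inductions, one of which argues by contradiction using an auxiliary quadratic polynomial.

Items 1, 2, 4 and 5 have no counterpart in our proof, and two substitutions into (5) replace item 3. What makes this possible is that the cross term $\langle u_t,u_{t+1}\rangle$ cancels exactly at the midpoint.

The other analyses we know treat different regimes. Rockafellar (1976) requires $\sum_t\sqrt{\epsilon_t}<\infty$, which excludes $\epsilon_t=\sigma/t^2$. Xu (2021) covers the update (4), but his fixed-penalty rate is for an averaged iterate, and his last-iterate rate uses growing penalties. The non-ergodic complexity bound of Burns and Liang (2026) uses a penalty of size $1/\varepsilon$.

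Several ingredients above are borrowed. The slack-variable form of the AL is classical (Bertsekas, 1982), and Lu et al. also combine it with occupancy measures. Step 1 is the standard multiplier-distance estimate, essentially a case of Xu's one-iteration inequality. Testing a near-maximizer at a midpoint is the familiar parallelogram argument, and (7) is a primal analogue of the descent inequality for gradient descent. Polynomial weights like those in Step 3 appear in potential-function bounds on gradient norms (Taylor and Bach, 2019; Diakonikolas and Wang, 2021). Our contribution is to combine these steps so that the oracle inequality alone yields the last-iterate bound.

Theorem 1 used only one term of the sum in (8). Using more of them gives a faster rate.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $T\ge1$ and every constraint $i$,*

$$V^*-V_r^{\pi_{T+1}}\le\frac{11R^2\sqrt{4+\ln T}}{\beta T},\qquad b_i-V_{c_i}^{\pi_{T+1}}\le\frac{5R\sqrt{4+\ln T}}{\beta T}.$$

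*Thus $T=\tilde O(1/\varepsilon)$ iterations suffice. Conversely, there is a CMDP on which, for each sufficiently large $T$, some valid oracle produces a violation of $R/(\beta T)$.*

*Proof Sketch:* By (8), the mean of $\|u_t\|^2$ over the second half of the run is $O(1/T^2)$. Substituting earlier iterates into (5) at time $T$ transfers this bound to the last iterate, at the cost of a logarithm. Appendix A gives the full proof.

## 4 Implementing the Oracle: Tabular Setting

### 4.1 Solving the AL Subproblem

Fix $\lambda$ and let $G(\pi):=\mathcal L^\beta(\pi,\lambda)$. By (2), $G$ is a concave, continuously differentiable function of $\mu^\pi$. Its gradient with respect to $\mu^\pi$ is the pseudo-reward

$$\Gamma(\pi)=r+\sum_ic_i\max\{\lambda_i-\beta g_i(\pi),0\},$$

whose entries lie in $[0,U]$ for $U:=1+\|\lambda\|_1+\beta\|b\|_1$. Write $\pi_s:=\pi(\cdot\mid s)$ and $Q^\pi_s:=Q^\pi_{\Gamma(\pi)}(s,\cdot)$. One step of projected Q-ascent (PQA), the solver used by Lu et al., maps $\pi$ to $\pi^+$, where $\pi_s^+$ is the Euclidean projection of $\pi_s+\eta Q_s^\pi$ onto the probability simplex.

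**Assumption 1** (Exploration). $\rho_{\min}:=\min_s\rho(s)>0$.

Let $L>0$ be a Lipschitz constant of $\nabla_\pi G$. Appendix B shows that one valid choice is

$$L=\frac{2\gamma AU}{(1-\gamma)^3}+\frac{\beta mA}{(1-\gamma)^4}.\tag{10}$$

Set $\eta:=\rho_{\min}/L$, $\kappa:=(1-\gamma)\rho_{\min}$ and $C:=4\max\{L,U/(1-\gamma)\}/\kappa^2$. The next lemma, proved in Appendix B, allows a small loss in each step so that it also covers function approximation.

**Lemma 1.** *Under Assumption 1, let $\epsilon>0$ and suppose that the policies $\pi^{(0)},\pi^{(1)},\dots$ satisfy*

$$G(\pi^{(k+1)})\ge G\big((\pi^{(k)})^+\big)-\frac{\epsilon^2}{2C}.$$

*Then $\max_\pi G(\pi)-G(\pi^{(K)})\le\epsilon$ for all $K\ge2C/\epsilon$.*

### 4.2 Combining the Two Loops

Let $U_t,L_t,C_t$ be the above constants at $\lambda=\lambda_t$, with $L_t$ given by (10) or by any other uniformly bounded valid choice. Since $\|\lambda_t\|\le2R$, all three are bounded uniformly in $t$.

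**Corollary 1.** *Under Assumption 1, let $\epsilon_t=\sigma/t^2$ and implement the $t$-th oracle call by $K_t=\lceil2C_t/\epsilon_t\rceil$ PQA steps of size $\rho_{\min}/L_t$. Algorithm 1 then returns an $\varepsilon$-approximate solution after $O(1/\varepsilon^6)$ gradient evaluations when $T$ is chosen by Theorem 1, and after $\tilde O(1/\varepsilon^3)$ when $T$ is chosen by Theorem 2.*

*Proof.* Lemma 1 gives (3), and $\sum_{t\le T}K_t=O(T^3)$. ∎

**Comparison to prior work:** The first bound is the tabular complexity proved by Lu et al. They analyze PQA along a path of occupancy measures, following Zhang et al. (2020). Lemma 1 instead uses the gradient-domination technique of Agarwal et al. (2021) and Xiao (2022). Other algorithms have faster tabular rates (for example, Ying et al., 2022), so the improvement claimed here concerns this algorithm only.

## 5 Extending to Function Approximation

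For log-linear policies, Lu et al. follow each PQA step by an approximate KL projection onto the policy class, and call the resulting update PPQA. Let $d^\pi(s):=(1-\gamma)\sum_a\mu^\pi(s,a)$.

**Assumption 2** (Projection error). Every inner step from $\pi$ to $\pi'$ satisfies $\sum_sd^\pi(s)\,\mathrm{KL}(\pi_s^+\,\|\,\pi'_s)\le\epsilon_{\rm proj}$.

Their bias and optimization-error assumptions imply this with $\epsilon_{\rm proj}=\epsilon_{\rm bias}+\epsilon_{\rm opt}$.

**Corollary 2.** *Under Assumptions 1 and 2, there is $c_0>0$, independent of $T$, such that Corollary 1 holds with PPQA in place of PQA whenever $\epsilon_{\rm proj}\le c_0/T^8$.*

The proof is in Appendix B.

**Comparison to prior work:** With Theorem 1, this gives $O(1/\varepsilon^6)$ evaluations for a projection error of order $\varepsilon^{16}$, which is the log-linear result of Lu et al. (Their statement prints $1/\varepsilon^{16}$, but their proof uses $1/T^8$.) With Theorem 2, it gives $\tilde O(1/\varepsilon^3)$ evaluations and tolerates an error of order $\varepsilon^8$, up to logarithms.

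## 6 Conclusion

Last-iterate convergence of the inexact AL method for CMDPs follows from two substitutions into the oracle inequality and one weighted sum. A third substitution gives a nearly tight rate. Like the results of Lu et al., our corollaries assume exact values and gradients, an exploratory initial distribution and, for log-linear policies, a small projection error. We do not know whether the logarithm in Theorem 2 is necessary.

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- D. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.
- M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.
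- J. Diakonikolas and P. Wang. Potential function-based framework for making the gradients small in convex and min-max optimization. arXiv:2101.12101, 2021.
- D. Ding, K. Zhang, T. Başar and M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*, 2020.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Y.-F. Liu, X. Liu and S. Ma. On the nonergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. *Mathematics of Operations Research*, 2019. arXiv:1603.05738.
- M. Lu, M. Q. Lin, M. Chen and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
- R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1976.
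- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- A. Taylor and F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.
- L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.
- Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. *Mathematical Programming*, 2021. arXiv:1711.05812.
- D. Ying, Y. Ding and J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. *AISTATS*, 2022.
- J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

# Supplementary material

## A Proof of the Faster Rate

We prove Theorem 2 using the notation from the proof of Theorem 1. The passage from suffix averages to the last iterate is the device of Shamir and Zhang (2013), applied here to squared residuals.

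**Upper bound.** Put $a_t:=\|u_t\|^2$, and let $M_j$ be the mean of $a_j,\dots,a_T$. Fix $1\le j<T$. Summing the first inequality in (7) over $t=j,\dots,T-1$ gives

$$\frac\beta4\sum_{t=j}^{T-1}(a_t+a_{t+1})\le f_j-f_T+2(T-j)\epsilon_j.$$

Applying (5) at time $T$ with $x=x_j$, and then (4), gives

$$f_j-f_T-\epsilon_T\le\langle\lambda_j-\lambda_T,u_j\rangle=\frac\beta2\sum_{t=j}^{T-1}\langle u_t,u_j\rangle\le\frac\beta4\sum_{t=j}^{T-1}(a_t+a_j).$$

Combine the two inequalities, use $\epsilon_T\le(T-j)\epsilon_j$, and divide by $\beta(T-j)/4$. This yields $M_{j+1}-a_j\le12\epsilon_j/\beta$, and therefore

$$M_{j+1}-M_j=\frac{M_{j+1}-a_j}{T-j+1}\le\frac{12\epsilon_j}{\beta(T-j+1)}.\tag{11}$$

Let $n:=\lceil T/2\rceil$. The mean $M_n$ has at least $T/2$ terms, each with index at least $T/2$. By (8),

$$M_n\le\frac8{T^3}\sum_{t=1}^Tt^2a_t\le\frac{96R^2}{\beta^2T^2}.$$

For $j\ge n$ we have $\epsilon_j\le4\sigma/T^2\le2R^2/(\beta T^2)$. Summing (11) over $j=n,\dots,T-1$ and using $\sum_{k=2}^T1/k\le\ln T$, we obtain

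$$\|u_T\|^2=M_T\le\frac{24R^2(4+\ln T)}{\beta^2T^2}.$$

Substituting into (9) proves both upper bounds.

**Lower bound.** Take one state, two actions, $\gamma=0$, $r=0$, $c_1=(1,0)$ and $b_1=1/2$. Then $\lambda^*=0$ and $R=\sqrt{2\beta\sigma}$. If $p$ is the probability of the first action, then $\mathcal L^\beta(\pi,0)=-\frac\beta2\min\{p-\frac12,0\}^2$.

Let $T\ge2R/\beta$. For $t<T$, the oracle returns the maximizer $p=1/2$, so the multiplier stays at zero. At time $T$, it returns $p=1/2-R/(\beta T)$. The subproblem error is exactly $\sigma/T^2$, and the violation is $R/(\beta T)$. ∎

## B Proofs for Projected Q-Ascent

Let $\nu^\pi(s):=\sum_a\mu^\pi(s,a)$, so that $\nu^\pi(s)\ge\rho_{\min}$ and $\sum_s\nu^\pi(s)=1/(1-\gamma)$. We use three standard facts about a fixed reward $w$.

- **Performance difference** (Kakade and Langford, 2002): $V_w^{\pi'}-V_w^\pi=\sum_s\nu^{\pi'}(s)\langle Q_w^\pi(s,\cdot),\pi'_s-\pi_s\rangle$.
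- **Policy gradient** (see Agarwal et al., 2021): $\partial V_w^\pi/\partial\pi(a\mid s)=\nu^\pi(s)Q_w^\pi(s,a)$.
- **Smoothness** (Agarwal et al., 2021, Lemma 54): if $w$ takes values in $[0,1]$, then $\nabla_\pi V^\pi_w$ is $2\gamma A/(1-\gamma)^3$-Lipschitz.

Concavity of $G$ in $\mu^\pi$, together with the first fact for $w=\Gamma(\pi)$, gives

$$G(\pi')-G(\pi)\le\langle\Gamma(\pi),\mu^{\pi'}-\mu^\pi\rangle=\sum_s\nu^{\pi'}(s)\langle Q_s^\pi,\pi'_s-\pi_s\rangle.\tag{12}$$

By the chain rule, $\nabla G=\nabla V_r^\pi+\sum_ip_i(\pi)\nabla V_{c_i}^\pi$, where $p_i(\pi):=\max\{\lambda_i-\beta g_i(\pi),0\}$. The block of $\nabla G$ at state $s$ is therefore $\nu^\pi(s)Q^\pi_s$.

Each value gradient in this sum has norm at most $\sqrt A/(1-\gamma)^2$, so each $p_i$ is $\beta\sqrt A/(1-\gamma)^2$-Lipschitz. Together with $1+\sum_ip_i\le U$ and the third fact, this proves (10).

**Proof of Lemma 1.** Let $\pi^\circ$ maximize $G$, and put $H:=\max\{L,U/(1-\gamma)\}$. Fix $\pi$ and let $\Delta:=G(\pi^\circ)-G(\pi)$. By (12), $\Delta\le U/(1-\gamma)\le H\le C/4$.

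The projection $\pi_s^+$ maximizes $\langle Q_s^\pi,q-\pi_s\rangle-\|q-\pi_s\|^2/(2\eta)$ over distributions $q$. Call the maximum $h_s$. Taking $q=\pi_s$ shows that $h_s\ge0$. Taking $q=\pi_s+\alpha(\pi_s^\circ-\pi_s)$ with $\alpha\in[0,1]$, and using $\|\pi_s^\circ-\pi_s\|^2\le2$, shows that

$$h_s\ge\alpha\langle Q_s^\pi,\pi_s^\circ-\pi_s\rangle-\alpha^2/\eta.$$

Consequently,

$$G(\pi^+)-G(\pi)\ge\sum_s\nu^\pi(s)h_s\ge\kappa\sum_s\nu^{\pi^\circ}(s)h_s\ge\alpha\kappa\Delta-\alpha^2L.$$

The first inequality uses smoothness and $L\le\nu^\pi(s)/\eta$. The second uses $\nu^\pi(s)\ge\rho_{\min}\ge\kappa\nu^{\pi^\circ}(s)$. The third uses (12) and $\kappa/((1-\gamma)\eta)=L$.

Choosing $\alpha=\kappa\Delta/(2H)$ gives an improvement of at least $\Delta^2/C$. Thus the gaps $\Delta_k:=G(\pi^\circ)-G(\pi^{(k)})$ satisfy

$$\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^2}C+\frac{\epsilon^2}{2C}.$$

We may assume $\epsilon\le C/4$, since otherwise there is nothing to prove. The map $x\mapsto x-x^2/C$ is increasing on $[0,C/2]$, so $\Delta_k\le\epsilon$ implies $\Delta_{k+1}\le\epsilon$.

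Suppose that $\Delta_K>\epsilon$. Then $\Delta_k>\epsilon$ for all $k\le K$. For $k<K$ this gives $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(2C)$, and hence $1/\Delta_{k+1}\ge1/\Delta_k+1/(2C)$. It follows that $\Delta_K\le2C/K\le\epsilon$, a contradiction. ∎

**Proof of Corollary 2.** Let $\bar U$ and $\bar C$ be uniform upper bounds on $U_t$ and $C_t$ over multipliers of norm at most $2R$, and set

$$c_0:=\frac{\kappa(1-\gamma)^4\sigma^4}{8\bar U^2\bar C^2}.$$

We show by induction on $t\le T$ that every oracle call satisfies (3). If the calls before $t$ do, then Step 1 in the proof of Theorem 1 gives $\|\lambda_t\|\le2R$.

Consider an inner step from $\pi$ to $\pi'$ in call $t$. Since $d^\pi(s)\ge\kappa$, Assumption 2 and Pinsker's inequality give $\|\pi_s^+-\pi_s'\|_1\le\sqrt{2\epsilon_{\rm proj}/\kappa}$ for every $s$. By (12) and $\|Q_s^{\pi'}\|_\infty\le\bar U/(1-\gamma)$,

$$G(\pi^+)-G(\pi')\le\frac{\bar U}{(1-\gamma)^2}\sqrt{\frac{2\epsilon_{\rm proj}}\kappa}\le\frac{\sigma^2}{2\bar CT^4}\le\frac{\epsilon_t^2}{2C_t}.$$

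Lemma 1 now gives (3) for call $t$. The number of gradient evaluations is the same as in Corollary 1. ∎
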